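# A Sharp ε log log(1/ε) Threshold in the Asymptotic Linearization of Two-Scale Controlled PDMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control of two-scale piecewise deterministic Markov processes with Lipschitz characteristics on a compact invariant product set. No ergodicity is assumed. If the value functions converge uniformly to a function of the slow variable at rate $o(\varepsilon\log\log(1/\varepsilon))$, then the limit is the value of the averaged linear program. This follows from an inequality for dual test functions, obtained with its best constant. A process with polynomial characteristics and a linear cost shows that $o$ cannot be replaced by $O$.

## 1. Introduction

Goreac and Serea [1] study two-scale controlled piecewise deterministic Markov processes (PDMP) whose value functions converge uniformly, at some speed $\omega(\varepsilon)$, to a function $\xi$ of the slow variable. They give two descriptions of the limit. Limits of occupation measures satisfy explicit averaged constraints [1, Proposition 4.1]. Moreover, $\xi$ has a dual representation by test functions whose oscillation in the fast variable is at most some unspecified $\alpha(\varepsilon)\to0$ [1, Theorem 4.1]. The first description is only an inclusion, and the second still involves the perturbed generator. We determine which speeds $\omega$, and which moduli $\alpha$, force the two to give the same value.

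Section 2 contains the assumptions. In Section 3, we introduce the averaged linear program, whose value $\bar\Lambda$ is always a lower bound for $\xi$. The closest earlier work is by Gaitsgory and Rossomakhine [2, Propositions 4.1 and 5.8], for deterministic systems. They prove equality when the averaged system approximates the perturbed one. This is guaranteed by hypotheses that include convergence of the fast occupation measure sets and Lipschitz continuity of the averaged velocities. Nondegenerate diffusions are treated in [3]. See also [4] for invariant-measure limits, [5] for ergodic Hamiltonians and [6] for PDMP.

In Section 4, we prove the lower bound
$$
\operatorname{osc}v^\varepsilon\ \ge\ \Big(\frac{\sup(\xi-\bar\Lambda)}{\kappa}-o(1)\Big)\,\varepsilon\log\log\frac1\varepsilon .
$$
Here $v^\varepsilon$ is the value function, osc is the oscillation in the fast variable, and $\kappa>0$ bounds the expansion rate of the fast dynamics. We then show that both the order and the constant are optimal. The sharp order becomes $\varepsilon\log(1/\varepsilon)$ when $\xi$ is Hölder continuous, and $\sqrt\varepsilon$ when there are finitely many fast regimes. To our knowledge, these are the first results identifying the limit from the speed of convergence alone. They complement the averaging theorems above, which allow slower convergence under structural hypotheses.

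Several ingredients are borrowed. We shake the coefficients as Krylov does [7], use logarithmic distances in the spirit of Crippa and De Lellis [8], and perturb test functions as Evans does [9]. Creating a gap by mixing opposite velocities at one point is also a known device (compare the singular trajectories in [10]). What is new is the exact speed of convergence that such a gap permits.

## 2. Two-Scale Processes and Standing Assumptions

Let $U$ be a compact metric space. The state is $z=(x,y)\in\mathbb R^N\times\mathbb R^M$, with $x$ slow and $y$ fast. The two components have characteristics $(f_1,\lambda_1,Q_1)$ and $(\varepsilon^{-1}f_2,\varepsilon^{-1}\lambda_2,Q_2)$, which depend on $(z,u)$. The controlled process $Z$ is constructed as in [1, 11].

Fix a positive $\bar\lambda\ge\lambda_1,\lambda_2$ and put
$$
P_1=\tfrac{\lambda_1}{\bar\lambda}Q_1+\big(1-\tfrac{\lambda_1}{\bar\lambda}\big)\delta_x,\qquad
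P_2=\tfrac{\lambda_2}{\bar\lambda}Q_2+\big(1-\tfrac{\lambda_2}{\bar\lambda}\big)\delta_y .
$$
The generator is $\mathcal U^{u,\varepsilon}=\mathcal A^u+\varepsilon^{-1}\mathcal B^u$, where
$$
\begin{aligned}
\mathcal A^u\varphi(z)&=f_1\cdot\nabla_x\varphi+\bar\lambda\int\big(\varphi(\hat x,y)-\varphi(z)\big)P_1(z,u,d\hat x),\\
\mathcal B^u\varphi(z)&=f_2\cdot\nabla_y\varphi+\bar\lambda\int\big(\varphi(x,\hat y)-\varphi(z)\big)P_2(z,u,d\hat y).
\end{aligned}
$$

### 2.1. Standing Assumptions

**(H1)** For each $\varepsilon$, the process satisfies (A1)–(A4) of [1] and has bounded jumps. In particular, $f_i$ and $\lambda_i$ are bounded, uniformly continuous, and Lipschitz in $z$ uniformly in $u$.

**(H2)** A compact set $K=K_1\times K_2$ is invariant under the flows and the jumps, for every $\varepsilon$ and every control.

**(H3)** On $K\times U$, the kernels $P_i$ are continuous, and Lipschitz in $z$ uniformly in $u$, for the Wasserstein distance $W_1$.

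The Lipschitz condition in (H3) is stronger than the continuity required in [1].

Let $\kappa\ge0$ be the least constant such that, for all $x\in K_1$, $u\in U$ and $y\ne y'$ in $K_2$,
$$
\frac{y-y'}{|y-y'|}\cdot\big(f_2(x,y,u)-f_2(x,y',u)\big)
+\bar\lambda\Big(W_1\big(P_2(x,y,u),P_2(x,y',u)\big)-|y-y'|\Big)\le\kappa|y-y'|. \tag{1}
$$
It is finite by (H1) and (H3).

The cost $g$ is continuous on $K$, with modulus of continuity $m_g$. We set
$$
v^\varepsilon(z)=\inf_u\mathbb E\int_0^\infty e^{-t}g(Z_t)\,dt,\qquad
\operatorname{osc}\varphi=\sup_{x\in K_1,\ y,y'\in K_2}|\varphi(x,y)-\varphi(x,y')|.
$$
The convergence hypothesis of [1], which we assume only where stated, is
$$
\omega(\varepsilon):=\sup_K|v^\varepsilon(x,y)-\xi(x)|\longrightarrow0\quad\text{for some }\xi\in C(K_1). \tag{C}
$$
Throughout, $\varepsilon$ is small, and
$$
L=\log(1/\varepsilon),\qquad \ell=\log\log(1/\varepsilon).
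$$

## 3. An LP Approach to the Limit Problem

### 3.1. Linear Programming Tools

A $C^1$ function $\varphi$ is an *$\varepsilon$-subsolution* if $\varphi\le\mathcal U^{u,\varepsilon}\varphi+g$ on $K\times U$. By Dynkin's formula, such a function satisfies $\varphi\le v^\varepsilon$ on $K$. We use the qualitative part of [1, Lemma 3.1], which comes from [12, Theorem 3.6] and [13, Theorem 7].

**Lemma 3.1.** *For fixed $\varepsilon$, the function $v^\varepsilon$ is a uniform limit on $K$ of $\varepsilon$-subsolutions.*

The cited statement concerns Lipschitz costs. It extends to continuous $g$ by uniform approximation from below.

For $x_0\in K_1$, let $\bar\Theta(x_0)$ be the set of probability measures $\gamma$ on $K\times U$ such that
$$
\int\big(\mathcal A^u\psi+\psi(x_0)-\psi\big)\,d\gamma=0,\qquad \int\mathcal B^u\phi\,d\gamma=0 \tag{2}
$$
for all $C^1$ functions $\psi(x)$ and $\phi(x,y)$. These are the constraints of [1, Proposition 4.1], with misprints corrected to agree with [2, Section 4]. Define
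$$
\bar\Lambda(x_0)=\inf_{\gamma\in\bar\Theta(x_0)}\int g\,d\gamma,\qquad
D^\varepsilon_a(z)=\sup\{\varphi(z):\varphi\text{ is an }\varepsilon\text{-subsolution},\ \operatorname{osc}\varphi\le a\}.
$$
In substance, the dual formula of [1, Theorem 4.1] says that, under (C), $D^\varepsilon_{\alpha(\varepsilon)}\to\xi$ for some modulus $\alpha$.

The following standard fact gives the easy inequality between the two problems.

**Proposition 3.1.** *The value $\bar\Lambda$ is finite. If $\alpha(\varepsilon)/\varepsilon\to\infty$, then, on $K$,*
$$
\liminf_{\varepsilon\to0}v^\varepsilon\ \ge\ \liminf_{\varepsilon\to0}D^\varepsilon_{\alpha(\varepsilon)}\ \ge\ \bar\Lambda .
$$

**Proof.** Take a real number $c<\bar\Lambda(x_0)$. The minimax theorem on the compact convex set $\mathcal P(K\times U)$ gives $\psi,\phi$ such that
$$
g+\mathcal A^u\psi+\psi(x_0)-\psi+\mathcal B^u\phi\ge c\quad\text{on }K\times U.
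$$
Adding a constant, we may assume $\psi(x_0)=c$. Then
$$
\psi+\varepsilon\phi-\varepsilon\max_{K\times U}|\mathcal A^u\phi-\phi|
$$
is an $\varepsilon$-subsolution. Its oscillation is $O(\varepsilon)$, and its value at $(x_0,y)$ is $c+O(\varepsilon)$. This proves the inequalities. It also gives $c\le\max_K g$, so $\bar\Lambda$ is finite. ∎

### 3.2. A Comparison Lemma

Fix an $\varepsilon$-subsolution $\varphi$, a number $a>0$ with $\operatorname{osc}\varphi\le a$, and $r\in(0,1]$. Let $F:[r,\infty)\times[0,\infty)\to[0,\infty)$ be $C^1$, concave, and nondecreasing in each variable. Put
$$
\Phi(z)=\max_{z'\in K}\big\{\varphi(z')-F(r+|x-x'|,|y-y'|)\big\},\qquad
\delta=\sup_{p\ge r}\big(F(p,r)-F(p,0)\big).
$$
Let $z\in K$, let $k=(k_1,k_2)$ satisfy $|k|\le r$, and let $z'$ be a maximizer for $\Phi(z+k)$. We call
$$
(p,q)=\big(r+|x+k_1-x'|,\ |y+k_2-y'|\big)
$$
a *contact pair*. Note that $|x-x'|\le p$ and $|y-y'|\le q+r$. Comparing $z'$ with the competitors $(x',y)$ and $z$ gives
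$$
F(p,q)\le F(p,r)+a, \tag{3}
$$
$$
F(p,q)\le F(2r,r)+\varphi(z')-\varphi(z). \tag{4}
$$

**Lemma 3.2.** *There is a constant $C$, depending only on the characteristics and on $K$, such that*
$$
\varphi(x_0,y_0)-\bar\Lambda(x_0)\le F(2r,r)+C\,\frac{a+\delta}{r}+E\qquad\text{for all }(x_0,y_0)\in K.
$$
*Here $E$ is the supremum, over all contact pairs, of*
$$
C(p+q)\,\partial_pF+\varepsilon^{-1}(\kappa q+Cp)\,\partial_qF+m_g(2p+q)-F(p,q).
$$

**Proof.** *Step 1: the translates $\Phi^k=\Phi(\cdot+k)$ are approximate subsolutions.* Fix $z\in K$, $u\in U$ and $|k|\le r$ such that $\Phi$ is differentiable at $z+k$. Let $z'$ and $(p,q)$ be as above. For all $\hat z,\hat z'\in K$,
$$
\Phi^k(\hat z)\ge\varphi(\hat z')-F\big(r+|\hat x+k_1-\hat x'|,\ |\hat y+k_2-\hat y'|\big), \tag{5}
$$
with equality at $(z,z')$.

We take the right derivative of (5) along the two flows issued from $z$ and $z'$ with control $u$. We also integrate (5) against optimal couplings of $P_i(z,u)$ and $P_i(z',u)$. Both operations are allowed by (H2). By concavity, an increment of $F$ is at most its linearization at $(p,q)$. It therefore suffices to bound the mean rates of change of $p$ and $q$.

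The slow motion changes only $p$. Its mean rate is at most $C(|z-z'|+r)\le C(p+q)$.

The fast motion changes only $q$. Put $\Delta=f_2(x,y,u)-f_2(x,y',u)$, so that $|\Delta|\le C|y-y'|$. Replacing $x'$ by $x$ in $f_2$ and $P_2$ causes an error of at most $Cp$. If $|y-y'|\le r$, then $\varepsilon$ times the mean rate of $q$ is at most $Cp$. Otherwise, the unit vectors along $y+k_2-y'$ and $y-y'$ differ by at most $2r/|y-y'|$. Along the flows, we then have
$$
\varepsilon\dot q\le\frac{y-y'}{|y-y'|}\cdot\Delta+Cp .
$$
The mean increment of $q$ in a coupled jump is at most
$$
W_1\big(P_2(x,y,u),P_2(x,y',u)\big)-|y-y'|+Cp.
$$
By (1), in both cases the mean rate of $q$ is at most $\varepsilon^{-1}(\kappa q+Cp)$. Hence
$$
\mathcal U^{u,\varepsilon}\Phi^k(z)\ge\mathcal U^{u,\varepsilon}\varphi(z')-C(p+q)\,\partial_pF-\varepsilon^{-1}(\kappa q+Cp)\,\partial_qF .
$$
Now $\mathcal U^{u,\varepsilon}\varphi(z')\ge\varphi(z')-g(z')=\Phi^k(z)+F(p,q)-g(z')$, and $|z-z'|\le2p+q$. It follows that
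$$
\mathcal U^{u,\varepsilon}\Phi^k(z)+g(z)-\Phi^k(z)\ge-E. \tag{6}
$$

*Step 2: smoothing.* Since $\Phi$ is locally Lipschitz, for each $z\in K$ the inequality (6) holds for almost every $k$ with $|k|\le r$. Let $\rho_r$ be a standard mollifier supported in this ball. The smooth function $\Psi=\int\Phi^k\rho_r(k)\,dk$ then satisfies (6) on all of $K\times U$.

*Step 3: removing the fast variable.* Let $x\in\mathbb R^N$, $y,\tilde y\in K_2$ and $|k_2|\le r$. Let $(x',y')$ be a maximizer for $\Phi(x,y+k_2)$, and put $p=r+|x-x'|$. Then
$$
\Phi(x,y+k_2)\le\varphi(x',y')-F(p,0)\le\varphi(x',\tilde y)-F(p,r)+a+\delta\le\Phi(x,\tilde y+k_2)+a+\delta .
$$
Set $\psi(x)=\Psi(x,y_0)$. Letting the $x$-derivative fall on the mollifier, we obtain, on $K$,
$$
|\Psi-\psi|\le a+\delta,\qquad|\nabla_x\Psi-\nabla\psi|\le C(a+\delta)/r.
$$
Therefore
$$
\mathcal A^u\psi+\varepsilon^{-1}\mathcal B^u\Psi+g-\psi\ge-E-C(a+\delta)/r .
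$$
Integrating against $\gamma\in\bar\Theta(x_0)$ and using (2) gives
$$
\int g\,d\gamma\ge\psi(x_0)-E-C(a+\delta)/r.
$$
Finally, $\psi(x_0)\ge\varphi(x_0,y_0)-F(2r,r)$. ∎

## 4. Speed of Convergence. Identification of the Limit

### 4.1. First Main Result: A Lower Bound on the Fast Oscillation

The double logarithm has an informal explanation. During a fast time $T$, an error in $x$ produces an error in $y$ that is $e^{\kappa T}$ times larger. This feeds back into $x$, whose error then grows at the exponential *rate* $e^{\kappa T}$. An error of size $\varepsilon$ stays small over a unit of slow time only if this rate is at most of order $\log(1/\varepsilon)$.

**Theorem 4.1.** *Assume (H1)–(H3) and let $g$ be continuous. There is a function $\eta(\varepsilon)\to0$, depending only on the system and on $g$, such that every $\varepsilon$-subsolution satisfies*
$$
\varphi(x,y)\le\bar\Lambda(x)+\big(\kappa+\eta(\varepsilon)\big)\frac{\operatorname{osc}\varphi}{\varepsilon\log\log(1/\varepsilon)}+\eta(\varepsilon)\qquad\text{on }K. \tag{7}
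$$
*The same inequality holds for $\varphi=v^\varepsilon$.*

**Proof.** Take any $a>\operatorname{osc}\varphi$, and let $G=1+\max_Kg-\min_Kg$. We apply Lemma 3.2 with
$$
r=\sqrt\varepsilon,\qquad T=\ell-2\log\ell,\qquad b=\frac{4G}{L},\qquad\beta=\frac aT,
$$
$$
F(p,q)=b\log\frac pr+\beta\log\frac{p+q/\ell}{r}.
$$
For small $\varepsilon$, we have $\delta\le a$ and $F(2r,r)\le b+2a$.

At a contact pair, (3) gives $p+q/\ell\le2pe^T$. Since $e^T=L/\ell^2$, this implies
$$
p+q\le2pL/\ell .
$$
We have $\partial_pF\le(b+\beta)/p$ and $\partial_qF=\beta/(\ell p+q)$. Hence
$$
(p+q)\,\partial_pF\le\frac{8G}{\ell}+2aL,\qquad(\kappa q+Cp)\,\partial_qF\le\beta\Big(\kappa+\frac C\ell\Big).
$$
If $p\ge\varepsilon^{1/4}$, then $F(p,q)\ge bL/4=G\ge m_g(2p+q)$. Otherwise, $2p+q\le4\varepsilon^{1/4}L$. In both cases,
$$
m_g(2p+q)-F(p,q)\le m_g(4\varepsilon^{1/4}L).
$$
Lemma 3.2 now yields
$$
\varphi-\bar\Lambda\le\frac a\varepsilon\Big(\frac{\kappa+C/\ell}{\ell-2\log\ell}+C\sqrt\varepsilon\Big)+\frac{CG}{\ell}+m_g(4\varepsilon^{1/4}L).
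$$
Letting $a$ decrease to $\operatorname{osc}\varphi$ proves (7). Lemma 3.1 extends it to $v^\varepsilon$. ∎

Together with Proposition 3.1 and the bound $\operatorname{osc}v^\varepsilon\le2\omega(\varepsilon)$, this gives the following.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1:*

*(i) If $\operatorname{osc}v^\varepsilon=o(\varepsilon\ell)$, then $v^\varepsilon\to\bar\Lambda$ pointwise on $K$.*

*(ii) If (C) holds and $c=\liminf\omega(\varepsilon)/(\varepsilon\ell)$ is finite, then $0\le\xi-\bar\Lambda\le2\kappa c$.*

*(iii) If $\alpha(\varepsilon)/\varepsilon\to\infty$ and $\alpha(\varepsilon)=o(\varepsilon\ell)$, then $D^\varepsilon_{\alpha(\varepsilon)}\to\bar\Lambda$ pointwise on $K$, whether or not $v^\varepsilon$ converges.*

### 4.2. Second Main Result: Sharpness

**Theorem 4.2.** *For every $A\ge2$, there are two problems satisfying (H1)–(H3), (C) and*
$$
\xi(0)-\bar\Lambda(0)\ge1-1/A,
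$$
*with the following respective properties.*

*(i) The system is deterministic and polynomial on $K$, with $N=2$, $M=1$ and $\kappa=1$. The cost is continuous, and $0\le\xi-v^\varepsilon\le(1+o(1))\,\varepsilon\ell$ on $K$.*

*(ii) On $K$, the drift is polynomial, and the jump rate and the cost are linear. The error $\omega(\varepsilon)$ lies between two positive multiples of $\varepsilon\ell$.*

Since $A$ is arbitrary, part (i) shows that $\kappa$ in (7) cannot be replaced by $c\kappa$ for any $c<1$. Part (ii) shows that the order cannot be improved by assuming smoother data.

Both examples are built on the system
$$
\begin{aligned}
\dot x_1&=(1-x_1^2)(1-Ay),\\
\dot x_2&=u\,y(1-y)(1-x_2),\\
\varepsilon\dot y&=(1-y)(y+x_1^2+x_2+1-u).
\end{aligned} \tag{8}
$$
The control set is $[0,1]$, and $K=([-1,1]\times[0,1])\times[0,1]$ is invariant. Here and below, the data are cut off outside $K$. The $y$-derivative of the fast field is at most $1$, with equality at $z=0$, $u=1$. Thus $\kappa=1$.

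When $x=0$ and $u=1$, both $y=0$ and $y=1$ are fast equilibria. Their slow velocities are $(1,0)$ and $(1-A,0)$. Hence
$$
\gamma_*=\Big(1-\frac1A\Big)\delta_{(x=0,\,y=0,\,u=1)}+\frac1A\,\delta_{(x=0,\,y=1,\,u=1)}\ \in\ \bar\Theta(0). \tag{9}
$$

The costs will favour small $y$ and small $x_2$. An actual trajectory can remain near $y=0$ for a while, but this increases $x_2$. The next lemma bounds the net gain.

**Lemma 4.1.** *Let $h\in C([0,1])\cap C^1((0,1])$ and $\mu\in[L^{-3},1]$ satisfy $(s+\varepsilon^2)h'(s)\ge\mu$ on $(0,1]$. Consider a solution of (8) in $K$ with any measurable control, and let $\tau$ be the first time at which $y\ge1/(2A)$. For small $\varepsilon$,*
$$
\tau\le\varepsilon(2L+C),\qquad\int_0^\infty(1-y)\,dt\le\tau+2A\varepsilon, \tag{10}
$$
$$
\int_0^\infty(1-y)\,dt-e^{-\tau}\big[h(x_2(\tau))-h(x_2(0))\big]\le\varepsilon\Big(\log\frac1\mu+C\Big). \tag{11}
$$
*The constant $C$ and the required smallness of $\varepsilon$ depend only on $A$.*

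**Proof.** Both $y$ and $x_2$ are nondecreasing. After time $\tau$, the quantity $1-y$ decays at rate at least $1/(2A\varepsilon)$. This gives the second inequality in (10). Put $S=\tau/\varepsilon$. If $S<2$, the other claims follow at once, so assume $S\ge2$.

We use the fast time $s=t/\varepsilon$. Put $Y=y/(1-y)$ and $\nu=x_1^2+x_2+1-u$. On $[0,S)$,
$$
Y\le\tfrac13,\qquad Y'\ge Y+\nu,\qquad\text{and hence}\qquad\int_0^S\nu\,ds\le\tfrac13 .
$$
On $[0,1]$, we have $x_1'\ge\varepsilon(1-x_1^2)/2$. So $x_1$ spends fast time at most $1/2$ in $[-\varepsilon/16,\varepsilon/16]$ during this interval, and $\int_0^1x_1^2\,ds\ge\varepsilon^2/512$.

Write $\sigma=x_2(0)+\varepsilon^2$, and let $c$ denote positive absolute constants. We have shown $Y(1)\ge c\sigma$, and therefore
$$
Y(s)\ge c\,\sigma e^{s}\qquad\text{for }1\le s<S.
$$
Since $Y\le1/3$ and $\sigma\ge\varepsilon^2$, we get $S\le2L+C$. This completes (10).

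On $[S-1,S]$, we have $y(1-y)\ge c\sigma e^S$. Also $u(1-x_2)\ge1-\nu$, so the integral of $u(1-x_2)$ over this interval is at least $2/3$. Returning to the original time, we obtain
$$
x_2(\tau)-x_2(0)\ge c\,\varepsilon e^S\sigma .
$$
The assumption on $h$ then gives
$$
h(x_2(\tau))-h(x_2(0))\ge\mu\log\frac{x_2(\tau)+\varepsilon^2}{\sigma}\ge\mu\log(1+c\varepsilon e^S).
$$
As $e^{-\tau}\ge1/2$, the left side of (11) is at most
$$
\varepsilon(S+2A)-\tfrac\mu2\log(1+c\varepsilon e^S).
$$
If $c\varepsilon e^S\ge1$, this is negative for small $\varepsilon$, because $S\le2L+C$ and $\mu\ge L^{-3}$. Otherwise, it is at most $\varepsilon(S+2A-c\mu e^S/4)$. Maximizing over $S$ gives (11). ∎

**Proof of Theorem 4.2.** *(i)* Take the system (8) with
$$
g=y+h(x_2),\qquad h(s)=\frac1{\log\log(e+1/s)},\qquad h(0)=0.
$$
The function
$$
1/h'(s)=s(1+es)\log(e+1/s)\big(\log\log(e+1/s)\big)^2
$$
is increasing near $0$. Treating $s\le\varepsilon^2$ and $s\ge\varepsilon^2$ separately, we see that Lemma 4.1 applies with $\mu=c/(L\ell^2)$.

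Put $\xi(x)=1+h(x_2)$. The control $u\equiv0$ keeps $x_2$ constant, so $v^\varepsilon\le\xi$. For any control, $h(x_2(t))$ is nondecreasing, so
$$
\int_0^\infty e^{-t}h(x_2(t))\,dt\ge h(x_2(0))+e^{-\tau}\big[h(x_2(\tau))-h(x_2(0))\big].
$$
By (11), it follows that $v^\varepsilon\ge\xi-\varepsilon(\ell+2\log\ell+C)$. Finally, $\xi(0)=1$, while (9) gives $\bar\Lambda(0)\le1/A$.

*(ii)* We produce a suitable $h$ by averaging a linear cost. Add to (8) a fast variable $w\in[0,1]$ that follows
$$
\varepsilon\dot w=(1-w)(w+x_2)
$$
and is reset to $0$ at rate $(w+x_2)/\varepsilon$. To meet the convention of [1] that every jump moves the state, one may attach a binary coordinate flipped at each reset; it plays no other role. Take
$$
g=y+w+x_2,\qquad h(s)=\frac1{\log(1+1/s)},\qquad h(0)=0,\qquad\xi(x)=1+h(x_2).
$$
The drift and the jump rate of $w$ vanish at $w=x_2=0$. Thus (9), with $w=0$, again gives $\bar\Lambda(0)\le1/A$.

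For $s\in(0,1]$, define the smooth function
$$
\chi_s(w)=-h(s)\int_0^1\frac{d\theta}{s+w+\theta(1-w)} .
$$
It satisfies $-1=\chi_s(0)\le\chi_s\le0$ and $\big((1-w)\chi_s\big)'=h(s)/(w+s)$. Consequently,
$$
\mathcal B^u\chi_s+w+x_2=h(s)\,\frac{w+x_2}{w+s}. \tag{12}
$$
Let $t_1\le t_2\le\infty$ be stopping times, with $t_1$ bounded, and let $s>0$ be $\mathcal F_{t_1}$-measurable. Dynkin's formula for $e^{-t}\chi_s(w_t)$ gives
$$
\Big|\,\mathbb E\Big[\int_{t_1}^{t_2}e^{-t}\,\mathcal B^u\chi_s\,dt\ \Big|\ \mathcal F_{t_1}\Big]\Big|\le2\varepsilon. \tag{13}
$$

For the control $u\equiv0$, apply (12) and (13) on $[0,\infty)$ with $s=x_2(0)$, or let $s\downarrow0$ if $x_2(0)=0$. This gives $v^\varepsilon\le\xi+2\varepsilon$.

For an arbitrary control, take $s=x_2(0)$ on $[0,\tau]$ and $s=x_2(\tau)$ on $[\tau,\infty)$. On each interval $x_2\ge s$, so the right side of (12) is at least $h(s)$. If $s=0$, we use $w+x_2\ge0=h(0)$ instead. We obtain
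$$
\mathbb E\int_0^\infty e^{-t}(w+x_2)\,dt\ge h(x_2(0))+\mathbb E\,e^{-\tau}\big[h(x_2(\tau))-h(x_2(0))\big]-4\varepsilon .
$$
Here $1/h'(s)=s(1+s)\log^2(1+1/s)$. As in (i), Lemma 4.1 applies to each sample path, now with $\mu=c/L^2$. Therefore
$$
-2\varepsilon\le\xi-v^\varepsilon\le\varepsilon(2\ell+C).
$$
The matching lower bound on $\omega$ follows from Corollary 4.1(ii), since $\xi(0)>\bar\Lambda(0)$. ∎

**Remark 4.1.** By (10) and Gronwall's lemma, the system (8) satisfies (C) for every continuous cost. All limits of its occupation measures are carried by $\{y=1\}$, whereas $\gamma_*$ is not. The inclusion of [1, Proposition 4.1] can thus be strict even when (C) holds for all costs.

**Remark 4.2.** Neither end of the range of moduli in Corollary 4.1(iii) can be extended. Fix $c>0$.

For $\alpha=c\varepsilon\ell$, multiply the cost in Theorem 4.2(i) by $c/2$. Lemma 3.1 then gives $D^\varepsilon_\alpha=v^\varepsilon$ for small $\varepsilon$, and this does not tend to $\bar\Lambda$.

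For $\alpha=c\varepsilon$, take no slow motion, $\varepsilon\dot y=-y$ on $[0,1]$, and $g=-(4c+2)y$. Then $\bar\Lambda=0$. A subsolution with oscillation at most $c\varepsilon$ has $|\partial_y\varphi|\le2c\varepsilon$ at some $y\in[1/2,1]$. At that point $\varphi\le-1$, so $D^\varepsilon_\alpha\le-1+c\varepsilon$.

### 4.3. Hölder Limits and Finitely Many Regimes

The limits in Theorem 4.2 are not Hölder continuous, and the fast state space is infinite. The next result shows that both features are necessary.

**Theorem 4.3.** *Assume (H1)–(H3) and (C).*

*(i) If $\xi$ is Hölder continuous, then $\sup(\xi-\bar\Lambda)\le C\liminf\omega(\varepsilon)/(\varepsilon L)$.*

*(ii) If $K_2$ is finite, then $\sup(\xi-\bar\Lambda)\le C\liminf\omega(\varepsilon)/\sqrt\varepsilon$.*

*The constants depend only on the system and, in (i), on the Hölder exponent. In each class, there is a problem with $\xi\ne\bar\Lambda$ for which the ratio on the right stays bounded.*

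**Proof.** We may assume that the lower limit is finite, and we work along a sequence realizing it. By Lemma 3.1, choose an $\varepsilon$-subsolution with $|\varphi-\xi|\le\omega+\varepsilon$ on $K$. We apply Lemma 3.2 with $a=2(\omega+\varepsilon)$ and $r=\sqrt\varepsilon$.

*(i)* Suppose $|\xi(x)-\xi(x')|\le H|x-x'|^\theta$, with $H\ge1$ and $0<\theta\le1$. Take
$$
F=2Hp^\theta+\beta\log\frac{p+q}r,\qquad\beta=\frac{4a}{\theta L}.
$$
By (4), $Hp^\theta\le2H(2r)^\theta+\beta\log3+a$, so $p=O(r)$. By (3), $p+q\le2p\,\varepsilon^{-\theta/4}$. Hence $(p+q)\,\partial_pF=O(\varepsilon^{\theta/4})$ and $2p+q\to0$. The terms $F(2r,r)$ and $(a+\delta)/r$ also tend to zero. The remaining term is at most $C\beta/\varepsilon$, which proves (i).

*(ii)* Let $d_0>0$ be a lower bound for the distances between distinct points of $K_2$. Fix $b>0$ and take
$$
F=b\log\frac pr+\frac{2a}{d_0}\,q .
$$
By (3), $|y-y'|\le2r+d_0/2<d_0$. Thus $y=y'$ and $q\le r$. By (4),
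$$
b\log\frac p{2r}\le m_\xi(p)+o(1),
$$
where $m_\xi$ is the modulus of continuity of $\xi$. Since $m_\xi$ is bounded, $p=O(r)$. The right side therefore tends to zero, and eventually $p\le3r$. Lemma 3.2 gives
$$
\xi-\bar\Lambda\le Cb+Ca/\sqrt\varepsilon+o(1),
$$
with $C$ independent of $b$. Let $\varepsilon\to0$ and then $b\to0$.

*Sharpness.* For (i), take (8) with $g=y$. Then $\xi\equiv1$ and $\omega\le\varepsilon(2L+C)$ by (10), while $\bar\Lambda(0)\le1/A$.

For (ii), consider the uncontrolled process on $[-1,1]\times\{0,1\}$ given by
$$
\dot x=1-2y-x,\qquad y\text{ jumps from }0\text{ to }1\text{ at rate }\lambda(x)/\varepsilon,\qquad g=y. \tag{14}
$$
The regime $y=1$ is absorbing. The rate $\lambda$ is Lipschitz and vanishes only at $0$. The uniform measure on $\{0\}\times\{0,1\}$ belongs to $\bar\Theta(0)$, so $\bar\Lambda(0)\le1/2$.

The flow $x_t$ of regime $0$ spends time at most $4s$ in $[-s,s]$, for $s\le1/2$. Hence, for $t\le1$,
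$$
\int_0^t\lambda(x_s)\,ds\ge\frac t2\min_{t/8\le|x|\le1}\lambda(x).
$$
We have $v^\varepsilon(x,1)=1$ and
$$
1-v^\varepsilon(x,0)=\int_0^\infty\exp\Big(-t-\frac1\varepsilon\int_0^t\lambda(x_s)\,ds\Big)dt.
$$
So (C) holds with $\xi\equiv1$. For $\lambda(x)=|x|$, the lower bound above equals $t^2/16$, which gives $\omega=O(\sqrt\varepsilon)$. ∎

The last example also shows that the modulus in the dual formula of [1] cannot be fixed in advance, however slowly it tends to zero.

**Proposition 4.1.** *For every positive function $\alpha(\varepsilon)\to0$, there is a process of the form (14) that satisfies (C) with $\xi\equiv1$ and has $\limsup D^\varepsilon_{\alpha(\varepsilon)}(0,0)\le1/2$.*

**Proof.** Enlarging $\alpha$ near zero, we may assume that it is an increasing homeomorphism of $[0,\infty)$. Take
$$
\lambda(x)=\int_0^{|x|}\alpha^{-1}(s^2)\,ds.
$$
Write $\alpha=\alpha(\varepsilon)<1/2$. Then $\lambda\le\varepsilon$ on $I=[0,\sqrt\alpha]$. Let $\varphi$ be an $\varepsilon$-subsolution with $\operatorname{osc}\varphi\le\alpha$, and put $\varphi_i=\varphi(\cdot,i)$. On $I$,
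$$
\varphi_0\le(1-x)\varphi_0'+\alpha,\qquad\varphi_1\le-(1+x)\varphi_1'+1 .
$$
Let $c=\varphi_0(0)$, which is at most $1$, and suppose $c>1/2$. The first inequality makes $\varphi_0$ increasing on $I$. So $\varphi_0\ge c$ and $\varphi_1\ge c-\alpha$ there, and
$$
(\varphi_0-\varphi_1)'\ge\frac{c-\alpha}{1-x}+\frac{c-\alpha-1}{1+x}\ge2(c-\alpha)-1 .
$$
The integral of the left side over $I$ is at most $2\alpha$. Therefore $c\le\frac12+\alpha+\sqrt\alpha$. ∎

## References

1. D. Goreac and O. S. Serea, Some support considerations in the asymptotic optimality of two-scale controlled PDMP, in *New Trends in Differential Equations, Control Theory and Optimization* (World Scientific, 2016), pp. 155–171.
2. V. Gaitsgory and S. Rossomakhine, Averaging and linear programming in some singularly perturbed problems of optimal control, *Appl. Math. Optim.* **71**, 195 (2015); arXiv:1309.3734.
3. V. Borkar and V. Gaitsgory, Averaging of singularly perturbed controlled stochastic differential equations, *Appl. Math. Optim.* **56**, 169 (2007).
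4. Z. Artstein and A. Vigodner, Singularly perturbed ordinary differential equations with dynamic limits, *Proc. Roy. Soc. Edinburgh Sect. A* **126**, 541 (1996).
5. O. Alvarez and M. Bardi, Singular perturbations of nonlinear degenerate parabolic PDEs: a general convergence result, *Arch. Ration. Mech. Anal.* **170**, 17 (2003).
6. O. L. V. Costa and F. Dufour, Singular perturbation for the discounted continuous control of piecewise deterministic Markov processes, *Appl. Math. Optim.* **63**, 357 (2011).
7. N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* **117**, 1 (2000).
8. G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna–Lions flow, *J. Reine Angew. Math.* **616**, 15 (2008).
9. L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, *Proc. Roy. Soc. Edinburgh Sect. A* **111**, 359 (1989).
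10. G. Barles, A. Briani, E. Chasseigne and N. Tchou, Homogenization results for a deterministic multi-domains periodic control problem, arXiv:1405.0661 (2014).
11. M. H. A. Davis, *Markov Models and Optimization* (Chapman & Hall, London, 1993).
12. D. Goreac, Viability, invariance and reachability for controlled piecewise deterministic Markov processes associated to gene networks, *ESAIM Control Optim. Calc. Var.* **18**, 401 (2012).
13. D. Goreac and O. S. Serea, Linearization techniques for controlled piecewise deterministic Markov processes; application to Zubov's method, *Appl. Math. Optim.* **66**, 209 (2012).
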